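# On the Slow Convergence of Regularized Newton Iterations Near Singular Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the cost of regularizing a line search Newton method for a nonlinear system $F(x)=0$. The cost is the number of iterations needed to bring the gradient of $\frac12\|F\|^2$ below $\varepsilon$, on problems with bounded derivatives. If small singular values of the Jacobian are raised to a threshold $\rho\le1$, the worst case is $\Theta(\rho^{-2}\varepsilon^{-4})$, whereas steepest descent needs $O(\varepsilon^{-2})$ iterations. The lower bound holds on an explicit system in two unknowns, for a rectangle of starting points and for all steplengths satisfying the Armijo condition. No adaptive choice of the threshold improves the exponent 4. For a fixed Levenberg–Marquardt shift $\rho\le 1$, with exact line search or standard backtracking, the worst case is $\Theta(\rho^{-1}\varepsilon^{-2})$. These are the extreme cases of a sharp bound for a class of spectral filters. We also prove tight local bounds for general smooth systems, with bounded steps, near points where the Jacobian has rank $n-1$. They cover singular non-stationary points satisfying an explicit inequality, including the limit point in Powell's example, and nondegenerate local minimizers with nonzero residual.

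## 1 Introduction

A line search Newton method for a system of $n$ equations $F(x)=0$ can converge to a point that is not stationary for the merit function

$$\phi(x)=\tfrac12\|F(x)\|^2 . \tag{1.1}$$

This was discovered by Powell [9]. The usual protection is to modify the Newton equations when the Jacobian is nearly singular. In this paper we ask how many iterations that protection can cost.

Let $F'(x_k)=\sum_i\sigma_iu_iv_i^T$ be a singular value decomposition, with $\sigma_1\ge\dots\ge\sigma_n$, and let $b_i=u_i^TF(x_k)$. The methods we consider have the form

$$d_k=-\sum_{i=1}^n\frac{b_i}{\bar\sigma_i}\,v_i,\qquad x_{k+1}=x_k+\alpha_kd_k, \tag{1.2}$$

where $\bar\sigma_i>0$. Newton's method has $\bar\sigma_i=\sigma_i$. Byrd, Marazzi and Nocedal [2, section 2.1] tested two regularizations. The first, which we call *clipping*, sets

$$\bar\sigma_i=\max(\sigma_i,\rho). \tag{1.3}$$

The second, which we call the *shift* (see also [5, section 6.5]), takes the Newton direction if $\sigma_n^2\ge\rho$ and otherwise solves

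$$(F'^TF'+\rho I)d=-F'^TF,\qquad\text{that is,}\qquad 1/\bar\sigma_i=\sigma_i/(\sigma_i^2+\rho). \tag{1.4}$$

In their experiments on Powell's example, neither method reached the solution in 1000 iterations for any of the values of $\rho$ tried. A trust region method, in which $\rho$ varies, needed 12 iterations. That evidence is numerical. It does not say how slow the methods can be, or whether a varying parameter would cure both.

The natural benchmark is the bound of $O(\varepsilon^{-2})$ iterations for reaching $\|\nabla\phi\|\le\varepsilon$. It holds for steepest descent and for an adaptive Levenberg–Marquardt method [11]. Cartis, Gould and Toint [4] constructed minimization problems on which steepest descent and Newton's method need almost $\varepsilon^{-2}$ iterations, and Toint [10] showed that related examples for adaptive regularization are not isolated. Oracle lower bounds are given in [3] for minimization and in [12] for methods of Gauss–Newton type. Steplength control near singular Jacobians is studied in [7]. We know of no earlier lower bound that accounts for the parameter in (1.3) or (1.4), or that exceeds $\varepsilon^{-2}$ for either method.

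In section 2 we prove an upper bound for a class of regularizations that contains both methods. In section 3 we show that it is sharp. The worst case is of order $\rho^{-2}\varepsilon^{-4}$ for clipping and $\rho^{-1}\varepsilon^{-2}$ for the shift. The exponent 4 is not caused by keeping $\rho$ fixed: under the Armijo condition, it applies to every rule that preserves the order of the singular values.

In section 4 we show that slow progress is not confined to constructed examples. For steps of bounded length, we find the order of the number of iterations spent near a class of singular non-stationary points that includes Powell's. We also show that clipping converges at the rate $k^{-1/2}$ to every nondegenerate local minimizer of $\phi$ at which $F\neq0$ and $F'$ has rank $n-1$, from all nearby starting points outside a thin cusp.

*Notation.* Norms are Euclidean and arithmetic is exact. When discussing one iteration, we drop the index $k$ and mark new quantities with $+$. The letters $c$ and $C$ denote positive constants that may change from line to line, and $A\asymp B$ means $cB\le A\le CB$.

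## 2 Regularized Newton Methods

The Armijo condition, with a fixed constant $\eta\in(0,1)$, is

$$\phi(x+\alpha d)\le\phi(x)+\eta\,\alpha\nabla\phi(x)^Td,\qquad \alpha>0. \tag{2.1}$$

We refer to three standard line searches. The *exact* search takes the first local minimizer along $d$. *Backtracking* takes the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ satisfying (2.1). A *Wolfe* search takes any $\alpha$ satisfying (2.1) and $\nabla\phi(x+\alpha d)^Td\ge\beta\nabla\phi(x)^Td$, where $\eta<\beta<1$.

For $L\ge1$, let $\mathcal P(L)$ be the class of problems $(F,x_0)$ such that $F$ is twice continuously differentiable and $\|F\|$, $\|F'\|$, $\|\nabla^2\phi\|$ are at most $L$ on the level set $\{\phi\le\phi(x_0)\}$. Let $N(\varepsilon)$ be the first index $k$ with $\|\nabla\phi(x_k)\|\le\varepsilon$.

Write $D=-\nabla\phi(x)^Td$. On $\mathcal P(L)$, the derivative of $\phi(x+\alpha d)$ is at most $-D+\alpha L\|d\|^2$ for $0\le\alpha\le 2D/(L\|d\|^2)$. The usual argument [8, chapter 3] then gives, for each of the three line searches,

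$$\phi(x)-\phi(x^+)\ge c\,\min\{D,\ D^2/\|d\|^2\}, \tag{2.2}$$

where $c$ depends only on $L$ and the line search constants. Taking $d=-\nabla\phi$ yields the $O(\varepsilon^{-2})$ bound for steepest descent.

As in the theory of ill-posed problems [6], we describe a regularization by its filter factors $\sigma_i/\bar\sigma_i$.

**Definition 2.1** *A filter with threshold $\delta\in(0,1]$ is a continuous function $f:[0,\infty)\to[0,1]$ such that*

*(i) $f$ is nondecreasing and $f(\delta)\ge\frac12$;*

*(ii) $f(\sigma)/\sigma^2$ is nonincreasing;*

*(iii) $f(\sigma)/\sigma\le2f(t)/t$ for $0<\sigma\le t\le\delta$, and $f(\sigma)/\sigma$ has a limit at $0$.*

*The associated method is (1.2) with $1/\bar\sigma_i=f(\sigma_i)/\sigma_i$, the limit being used if $\sigma_i=0$.*

For $0<\varepsilon\le\frac12$, let $s_\varepsilon$ be the smallest solution of

$$f(s_\varepsilon)=\varepsilon^2 .$$

Then $s_\varepsilon\le\delta$, and comparing $s_\varepsilon$ with $\delta$ in (ii) and (iii) gives

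$$\tfrac12\delta\varepsilon^2\le s_\varepsilon\le\sqrt2\,\delta\varepsilon. \tag{2.3}$$

Clipping is the filter $\min(1,\sigma/\delta)$ with $\delta=\rho$, and it has $s_\varepsilon=\delta\varepsilon^2$. Equation (1.4) corresponds to the filter $\sigma^2/(\sigma^2+\delta^2)$ with $\delta=\sqrt\rho$, which has $s_\varepsilon\asymp\delta\varepsilon$. The two methods thus lie at opposite ends of (2.3).

**Theorem 2.2** *Consider a problem in $\mathcal P(L)$, any of the three line searches, and $\varepsilon\le\frac12$. Every filter satisfies $N(\varepsilon)\le Cs_\varepsilon^{-2}$, and the shift with $\rho\le1$ satisfies $N(\varepsilon)\le C\rho^{-1}\varepsilon^{-2}$. The constant depends only on $L$ and the line search constants.*

**Proof.** Suppose that $\|\nabla\phi\|^2=\sum\sigma_i^2b_i^2>\varepsilon^2$. By (i) and (ii),

$$D=\sum_i f(\sigma_i)b_i^2\ge\frac{f(L)}{L^2}\|\nabla\phi\|^2\ge\frac{\varepsilon^2}{2L^2}.$$

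If $\sigma_i\le s_\varepsilon$, then $f(\sigma_i)/\sigma_i\le2\varepsilon^2/s_\varepsilon$ by (iii). Otherwise $f(\sigma_i)/\sigma_i^2\le\varepsilon^2/s_\varepsilon^2$ by (ii). Hence

$$\|d\|^2\le\frac{4L^2\varepsilon^4+\varepsilon^2D}{s_\varepsilon^2}\le\frac{18L^6D^2}{s_\varepsilon^2}.$$

By (2.2) and (2.3), the iteration reduces $\phi$ by at least $cs_\varepsilon^2$. Since $0\le\phi\le L^2/2$, the first claim follows.

For the shift, it remains to consider its Newton steps. These have $D=\|F\|^2\ge\varepsilon^2/L^2$ and $\|d\|^2\le D/\rho$, so they reduce $\phi$ by at least $c\rho\varepsilon^2$. $\square$

Our strongest lower bounds allow the numbers $\bar\sigma_i$ to be chosen afresh at every iteration, with full knowledge of $F$, subject to one restriction.

**Definition 2.3** *An iteration of the form (1.2) is $\rho$-limited if, at every step, the $\bar\sigma_i$ are finite and*

$$\bar\sigma_n\min(\sigma_i,1)\le\bar\sigma_i\max(\sigma_n,\rho),\qquad i<n. \tag{2.4}$$

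Clipping with any sequence of thresholds $0<\rho_k\le\rho$ is $\rho$-limited. Every rule with $\bar\sigma_1\ge\dots\ge\bar\sigma_n$ is $1$-limited, and this includes clipping with arbitrary thresholds. Every rule whose modified Jacobian has condition number at most $\kappa$ is $\kappa$-limited.

## 3 Worst-Case Behavior

We seek a system whose singular points form a long valley of $\phi$ with a gentle slope. Along this valley $F$ should change quickly while $\|F\|$ changes slowly. This suggests mapping the valley onto a tight spiral. In this section, $x$ and $y$ denote scalar unknowns.

**Example 1** Given a smooth function $p$, define

$$F(x,y)=R\begin{pmatrix}\cos x\\ \sin x\end{pmatrix}+p'(x)\begin{pmatrix}-\sin x\\ \cos x\end{pmatrix},\qquad R=p(x)+\tfrac12y^2. \tag{3.1}$$

Then $\phi=\frac12(R^2+p'^2)$ and $\nabla\phi=(p'(R+p''),\,Ry)^T$. The columns of the Jacobian,

$$\frac{\partial F}{\partial x}=(R+p'')\begin{pmatrix}-\sin x\\ \cos x\end{pmatrix},\qquad \frac{\partial F}{\partial y}=y\begin{pmatrix}\cos x\\ \sin x\end{pmatrix},$$

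are orthogonal. Wherever $p\ge1$ and $p''\ge0$, the singular values are $\sigma_1=R+p''$ and $\sigma_2=t$, where $t=|y|<\sigma_1$.

Let $\varsigma$ be the sign of $y$ (either sign if $y=0$). The direction (1.2) is $d=-(p'/\bar\sigma_1,\ \varsigma R/\bar\sigma_2)^T$. In terms of $\gamma=\bar\sigma_2/\bar\sigma_1$ and $\ell=\alpha R/\bar\sigma_2$, an iteration reads

$$x^+=x-\gamma p'\ell/R,\qquad y^+=y-\varsigma\ell,\qquad t^+=|t-\ell|. \tag{3.2}$$

Moreover,

$$-\alpha\nabla\phi^Td=R\,\ell\,(t+a),\qquad\text{where}\quad a=\gamma p'^2(R+p'')/R^2. \tag{3.3}$$

$\square$

By (3.2), the iterates can move along the valley only by moving across it. The next lemma shows that sufficient decrease damps the motion across it.

**Lemma 3.1** *Suppose that $p\ge1$, and that $p$ and $p'^2$ are convex, on an interval containing $x$ and $x^+$. Then (2.1) implies*

$$\ell\le2(1-\eta)(t+a), \tag{3.4}$$

$$t^+\le\max\{t,\ (1-\eta)t+2a\},\qquad \eta\ell\le t-t^++2a. \tag{3.5}$$

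**Proof.** We have $R^+\ge R+\alpha\nabla R^Td+\frac12\ell^2$ and $\frac12(R^+)^2\ge\frac12R^2+R(R^+-R)$. Together with the convexity of $p'^2$, these give

$$\phi^+\ge\phi+\alpha\nabla\phi^Td+\tfrac12R\ell^2 .$$

Now (2.1) and (3.3) yield (3.4), and the first inequality in (3.5) follows from $t^+=|t-\ell|$. The second is clear if $\ell\le t$. If $\ell>t$, then $t-t^+=2t-\ell\ge\ell/(1-\eta)-2a-\ell\ge\eta\ell-2a$. $\square$

Fix a smooth function $P\ge0$ that is constant on $(-\infty,0]$ and satisfies $P(\tau)=\tau$ for $\tau\ge1$. For $\varepsilon\le1$, let $F_\varepsilon$ be the system (3.1) with $p(x)=P(\varepsilon x)$. We use starting points in the rectangle

$$3\le\varepsilon x_0\le7,\qquad|y_0|\le1. \tag{3.6}$$

On the corresponding level set we have $\|F_\varepsilon\|\le8$, and hence $p\le8$ and $|y|\le4$. The first three derivatives of $p$ are bounded uniformly in $\varepsilon$. All these problems therefore belong to one class $\mathcal P(L_0)$, with $L_0$ an absolute constant.

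At an iterate with $\varepsilon x\ge2$, we have $R\ge2$, $\|\nabla\phi\|\ge2\varepsilon$ and $a=\gamma\varepsilon^2/R$. Suppose also that $a\le\frac18$. Points on the search ray with $\ell>8$ lie outside the level set. Those with $\ell\le8$ satisfy $\varepsilon x^+\ge1$ and

$$\varepsilon x^+=\varepsilon x-a\ell,\qquad R^+=R-\ell(t+a)+\tfrac12\ell^2,\qquad \phi^+=\tfrac12\big((R^+)^2+\varepsilon^2\big). \tag{3.7}$$

Thus (3.7) and Lemma 3.1 apply to every step from such an iterate that reduces $\phi$.

### 3.1 Arbitrary Parameters and Steplengths

**Theorem 3.2** *Let $\rho>0$ and $\varepsilon^2\max(1,\rho)\le\eta/6$. Apply any $\rho$-limited iteration to $F_\varepsilon$, from any point of (3.6), with any steplengths satisfying (2.1). Then $\|F_\varepsilon\|\ge2$ and $\|\nabla\phi\|\ge2\varepsilon$ at all iterates with*

$$k\le\frac{\eta}{4\rho^2\varepsilon^4}.$$

**Proof.** We show by induction that $t_k\le1$ and $\varepsilon x_k\ge2$ for these $k$. While both inequalities hold, (2.4) gives $\gamma\le\max(t,\rho)$, so that $a\le\frac12\varepsilon^2\max(t,\rho)\le\frac18$. Let $\tau=\min(1,\rho)$.

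Consider first the initial iterations, if any, in which $t>\tau$. Here $a\le\varepsilon^2t$, and (3.4) gives $\ell\le(2-\eta)t$. Therefore

$$t-t^+=\min(\ell,\,2t-\ell)\ge\tfrac12\eta\ell.$$

So $t$ decreases, and the values of $\ell$ sum to at most $2/\eta$. By (3.7), these iterations together reduce $\varepsilon x$ by at most $2\varepsilon^2/\eta\le\frac13$.

Once $t\le\tau$, we have $a\le\varepsilon^2\rho\le\eta\tau/6$, and (3.5) shows that $t\le\tau$ persists. Summing the second inequality in (3.5), we find that $k$ such iterations reduce $\varepsilon x$ by at most

$$\varepsilon^2\rho\,\frac{\tau+2k\varepsilon^2\rho}{\eta}\le\frac16+\frac12 .$$

The total reduction is at most 1, which completes the induction. $\square$

Taking $\rho=1$, we see that no order-preserving modification of the singular values, with any Armijo steplengths, achieves a worst case better than order $\varepsilon^{-4}$. Since the Jacobian in Example 1 has orthogonal columns, the theorem applies equally to a method that raises the small diagonal entries of its QR factor to magnitude $\rho$.

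The system $F_\varepsilon$ depends on the tolerance. At the cost of a logarithm, one system serves for all tolerances.

**Theorem 3.3** *In (3.1), let $p\ge0$ be smooth, constant for $x\le0$, and equal to $2+1/\ln x$ for $x\ge3$. Let $x_0\ge8/\eta$ and $|y_0|\le1$. There is a constant $c>0$, depending only on $x_0$ and $\eta$, such that every $1$-limited iteration satisfying (2.1) has*

$$\|\nabla\phi(x_k,y_k)\|\ge c\,k^{-1/4}(\ln k)^{-1/2}\qquad\text{for all }k\ge2.$$

**Proof.** Let $g=-p'=1/(x\ln^2x)$. For $x\ge x_0$ we have $g\le\eta/8$ and $0\le-g'\le g$, and both $p$ and $g^2$ are convex. If $t\le1$, then $\gamma\le1$ and $a\le g^2$. By (3.2) and Lemma 3.1, it follows that

$$t^+\le1,\qquad \ell\le4,\qquad 0\le x^+-x\le g\ell\le\tfrac12 .$$

These bounds therefore hold at every iteration.

Since $|g'/g|\le1$, we have $(g/g^+)^2\le e^{2g\ell}\le1+\frac12\eta\ell$. Dividing the second inequality in (3.5) by $g^2$ and using $t^+\le1$, we obtain

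$$\frac\eta2\,\frac{\ell}{g^2}\le\frac{t}{g^2}-\frac{t^+}{(g^+)^2}+2 .$$

Hence $\sum_{j<k}\ell_j/g_j^2\le Ck$.

The derivative of $x^4\ln^6x$ is at most $10g^{-3}$, so one iteration increases this function by at most $10e^{3/2}\ell/g^2$. Thus $x_k^4\ln^6x_k\le Ck$, and so $g_k^{-4}=x_k^4\ln^8x_k\le Ck\ln^2k$. The result follows from $\|\nabla\phi\|\ge2g$. $\square$

### 3.2 Fixed Filters

We now show that Theorem 2.2 is sharp for every filter. The argument is related to Akaike's analysis of zigzagging in steepest descent [1]: the contributions of the two singular directions to the slope stay in balance.

**Theorem 3.4** *There are absolute constants $c,\varepsilon_0>0$ such that the following statements hold on $F_\varepsilon$ for $\varepsilon\le\varepsilon_0$.*

*(i) For every filter, the exact line search gives $N(\varepsilon)\ge cs_\varepsilon^{-2}$ whenever $3\le\varepsilon x_0\le\frac72$ and $\frac12s_\varepsilon\le|y_0|\le s_\varepsilon$.*

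*(ii) For the shift with $\rho\le1$, using either the exact line search or backtracking with $\eta\le\frac1{16}$, some starting point in (3.6) gives $N(\varepsilon)\ge c\rho^{-1}\varepsilon^{-2}$.*

**Proof.** *Case (i).* Define $m=\varepsilon^2f(R)/R^2$ and $\Lambda=a/t=m/f(t)$. We argue by induction for as long as $\varepsilon x_k\ge2$, assuming that $a\le\frac18$ at the earlier iterates.

At those iterates, (3.7) shows that the exact step is $\ell=t+a$, so that $t^+=\Lambda t$. Since $R$ decreases within $[2,4]$, Definition 2.1 shows that $m_k$ is nondecreasing, that $m_k\le4m_0$, and that $\varepsilon^2/32\le m_k\le\varepsilon^2/4$. It also gives $\varepsilon^2/4\le f(t_0)\le\varepsilon^2$, whence $\frac1{32}\le\Lambda_0\le1$.

By properties (i) and (ii) of a filter, $f(\Lambda t)=\Lambda^\vartheta f(t)$ for some $\vartheta\in[0,2]$. Therefore $\Lambda^+=(m^+/m)\Lambda^{1-\vartheta}$, and

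$$|\ln\Lambda^+|\le|\ln\Lambda|+\ln(m^+/m).$$

Summing gives $\frac1{128}\le\Lambda_k\le128$. Hence $f(t_k)\le32\varepsilon^2<\frac12$, so $t_k<\delta$, and property (iii) yields $t_k\le64s_\varepsilon$. Thus $a_k\le2^{13}s_\varepsilon$. By (2.3), this is at most $\frac18$ if $\varepsilon_0$ is small, which closes the induction.

Each iteration reduces $\varepsilon x$ by $a(t+a)\le2^{27}s_\varepsilon^2$. Since $\varepsilon x$ must fall by more than 1 before $\|\nabla\phi\|\le\varepsilon$, the claim follows.

*Case (ii).* For the exact search, apply case (i) to the filter $\sigma^2/(\sigma^2+\rho)$. Its iterates have $t_k<\sqrt\rho$, so they are also the iterates of the shift.

For backtracking, let $s=\varepsilon\sqrt\rho$. Choose the integer $j\ge1$ for which $p_0=\frac32\,2^j\rho$ lies in $[3,6)$, and start from $\varepsilon x_0=p_0$, $y_0=s$. We claim that

$$s/28\le t\le58s \tag{3.8}$$

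for as long as $\varepsilon x\ge p_0-\frac13$.

Assume (3.8) at the current iterate. For small $\varepsilon_0$ we have $t^2\le\rho/100$, so (1.4) is used, and $\frac89p_0\le R\le1.01p_0$. Consequently

$$\Lambda=\frac at=\frac{\varepsilon^2(t^2+\rho)}{t^2(R^2+\rho)}\in\Big[\frac{s^2}{49t^2},\ \frac{s^2}{t^2}\Big],$$

and $a\le28s\le\frac18$. Put $A=\ell/t=\alpha R/(t^2+\rho)$. The trial steplength $2^{-j}$ gives a value $A_*\in[\frac54,\frac74]$.

A trial with $A>2(1+\Lambda)$ is rejected, by (3.4). A trial with $A\le\frac74(1+\Lambda)$ satisfies (2.1), because (3.7) gives

$$\phi-\phi^+\ge\tfrac12R(R-R^+)\ge\tfrac1{16}R\ell(t+a).$$

The accepted value therefore satisfies $A_*\le A\le2(1+\Lambda)$, and $t^+=(A-1)t$ lies in $[t/4,\ t+2s^2/t]$. In addition:

- If $t\le s/7$, then $\Lambda\ge1$. Hence $A\ge2A_*$ and $t^+\ge t$.
- If $t>2s$, then $\Lambda<\frac14$. Hence $A=A_*$ and $t^+\le t$.

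Together these facts give (3.8) for $t^+$. Each iteration thus reduces $\varepsilon x$ by $a\ell\le Cs^2$, and at least $c/s^2$ iterations are needed to reduce it by $\frac13$. $\square$

Combining Theorems 2.2, 3.2 and 3.4 gives Table 1. By (2.3), the shift is, up to constants, the best of all filters with a given threshold, and clipping is the worst. The filters $\min(1,(\sigma/\delta)^\nu)$, $1\le\nu\le2$, have worst case $\Theta(\delta^{-2}\varepsilon^{-4/\nu})$, so every exponent between 2 and 4 occurs.

| Method | Line search | Worst-case $N(\varepsilon)$ |
|---|---|---|
| Clipping, $\rho\le1$ | exact, backtracking or Wolfe | $\Theta(\rho^{-2}\varepsilon^{-4})$ |
| Best order-preserving rule | backtracking or Wolfe | $\Theta(\varepsilon^{-4})$ |
| Shift, $\rho\le1$ | exact, or backtracking with $\eta\le\frac1{16}$ | $\Theta(\rho^{-1}\varepsilon^{-2})$ |
| Any filter | exact | $\Theta(s_\varepsilon^{-2})$ |

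Table 1: Worst case over $\mathcal P(L)$, $L\ge L_0$, for small $\varepsilon$. The constants depend only on $L$ and the line search constants.

## 4 Behavior Near Singular Points

We now let $F:\mathbb R^n\to\mathbb R^n$, $n\ge2$, be an arbitrary system that is three times continuously differentiable near a point $z$. As in [2, Theorem 2.2(i)], we assume that

$$\operatorname{rank}F'(z)=n-1,\qquad F(z)\notin\operatorname{range}F'(z),\qquad h=v^T\nabla^2\phi(z)v>0, \tag{4.1}$$

where $v$ is a unit null vector of $F'(z)$.

Near $z$, the smallest eigenvalues of $F'^TF'$ and $F'F'^T$ are simple, so they have $C^2$ unit eigenvectors $v(x)$ and $u(x)$. Define

$$\sigma(x)=u(x)^TF'(x)v(x),\qquad t=|\sigma(x)|=\sigma_n,\qquad b(x)=u(x)^TF(x).$$

We write $u,v,b$ for the values at $z$, and orient $u$ so that $b>0$. Let

$$q=\nabla\sigma(z)^Tv=u^TF''(z)[v,v],\qquad \chi=\frac{\|F(z)\|^2\,q}{b\,h},$$

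and assume that $\chi>0$.

By the flow box theorem, there is a $C^2$ map $\xi$ into $\mathbb R^{n-1}$, of full rank, with $\xi(z)=0$ and $\xi'(x)v(x)=0$. Since $q\ne0$, the pair $(\xi,\sigma)$ is a local coordinate system, and

$$\|x-z\|\asymp\|\xi(x)\|+t. \tag{4.2}$$

The coordinates $\xi$ and $\sigma$ play the roles of $x$ and $y$ in Example 1.

As noted in [2], local information cannot prevent a backtracking search from accepting a very distant point. Throughout this section we therefore discard trial steps longer than a fixed $\Delta$, and assume that

$$\phi(z+\tau v)>\phi(z)\qquad\text{for }0<|\tau|\le\Delta. \tag{4.3}$$

By (4.1), this holds for all small $\Delta$. Constants may now depend on $F$, $z$, $\eta$ and $\Delta$, but not on $\rho$.

With $\varsigma$ the sign of $\sigma(x)$, a step of (1.2) can be written as

$$x^+=x-\ell\,(\varsigma v(x)+w),\qquad \ell=\frac{\alpha b(x)}{\bar\sigma_n},\qquad w=\frac{\bar\sigma_n}{b(x)}\sum_{i<n}\frac{b_i}{\bar\sigma_i}v_i .$$

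The initial rate of decrease of $\phi$ with respect to $\ell$ is

$$S=b(x)\,t+\frac{\bar\sigma_n}{b(x)}\sum_{i<n}\frac{\sigma_i}{\bar\sigma_i}b_i^2. \tag{4.4}$$

**Lemma 4.1** *Consider a step that is exact or satisfies (2.1), and write $\ell=\theta S/h$. Uniformly as $\|x-z\|+\|w\|\to0$, we have $\ell\to0$ and*

$$\varsigma\sigma(x^+)=t-q\ell\,(1+o(1)),\qquad\|\xi(x^+)-\xi(x)\|\le C\ell(\ell+\|w\|). \tag{4.5}$$

*Furthermore, $\theta\le2(1-\eta)+o(1)$ under (2.1), $\theta=1+o(1)$ for the exact search, and $\theta\ge1-\eta-o(1)$ for backtracking when $\bar\sigma_n\le1$. In the last two cases, $\phi(x)-\phi(x^+)\ge cS^2$.*

**Proof.** If $\ell$ did not tend to zero, a subsequence of steps would converge to $\tau v$ with $0<|\tau|\le\Delta$ and $\phi(z+\tau v)\le\phi(z)$. This contradicts (4.3). Taylor's theorem and $\xi'(x)v(x)=0$ now give (4.5).

Along the step, and along its double, the second derivative of $\phi$ with respect to $\ell$ is $h+o(1)$. This gives the first two estimates of $\theta$. For backtracking, $\alpha=\ell\bar\sigma_n/b(x)\to0$, so the doubled step was tried and violated (2.1). This gives the third estimate. The bound on the decrease follows from these estimates and, for backtracking, from (2.1). $\square$

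### 4.1 Singular Non-Stationary Points

Let $\delta=\rho$ for clipping and $\delta=\sqrt\rho$ for the shift, so that both methods take the Newton direction when $t\ge\delta$. Put $\theta_0=1$ for the exact search and $\theta_0=1-\eta$ for backtracking.

**Theorem 4.2** *Suppose that $\nabla\phi(z)\ne0$, that (4.1) and (4.3) hold, and that*

$$0<\chi<2\quad\text{(exact search)}\qquad\text{or}\qquad0<(1-\eta)\chi<\tfrac12(1+\sqrt2)\quad\text{(backtracking)}.$$

*For the shift, suppose also that $\theta_0\chi>1$. Fix $M\ge1$. Then there are $r>r_0>0$ and $\delta_0,c,C>0$ with the following property.*

*Let $\delta\le\delta_0$, $\|x_0-z\|\le r_0$ and $t_0\ge\delta$, and for backtracking let $t_0\le M\delta$. Then the first index $N$ with $\|x_N-z\|>r$ satisfies*

$$c\,\delta^{-2}\le N\le C\,\delta^{-2}.$$

**Proof.** We consider iterates with $k<N$. The $o(1)$ terms are made small by reducing $r$ and $\delta_0$.

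Let $G^2=\|F(z)\|^2-b^2$, which is positive because $z$ is not stationary. Both methods satisfy $\bar\sigma_n\ge\max(t,\delta)$, and $\bar\sigma_i=\sigma_i(1+o(1))$ for $i<n$. Hence $\|w\|\le C\bar\sigma_n$ and

$$S=(bt+\bar\sigma_nG^2/b)(1+o(1))\asymp\bar\sigma_n .$$

Set $\chi'=qG^2/(bh)>0$. Whenever $\bar\sigma_n$ is small, Lemma 4.1 gives

$$-\varsigma\sigma(x^+)=\theta\,\big[\chi t+\chi'(\bar\sigma_n-t)\big](1+o(1))-t. \tag{4.6}$$

For clipping, $\bar\sigma_n=\max(t,\delta)$ is always small. For the shift, let $\kappa=\frac12\min(1,\theta_0\chi-1,\theta_0\chi')$. If $t\ge\kappa\delta$, then $\bar\sigma_n\le t+\delta/\kappa$ is small, and (4.6) gives

$$t^+\ge\kappa\bar\sigma_n\ge\kappa\delta. \tag{4.7}$$

By induction, (4.6) holds at every step of either method, and $\bar\sigma_n\le t+C\delta$. In particular, a regularized step produces $t^+\le C\delta$.

Every step reduces $\phi$ by at least $cS^2\ge c\delta^2$. This proves the upper bound.

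For the lower bound, we must control $t$ during a run of consecutive Newton steps. With the exact search, (4.6) gives $t^+\le\nu t$ for a fixed $\nu<1$.

With backtracking, a Newton step has $\alpha=\theta t^2\|F(z)\|^2(1+o(1))/(b^2h)$. For two consecutive Newton steps, (4.6) and Lemma 4.1 therefore give

$$\frac{\alpha^+}{\alpha}\le\frac{2\theta_0(\theta\chi-1)^2}{\theta}+o(1).$$

The fraction on the right is convex in $\theta$. At $\theta=\theta_0$ and $\theta=2\theta_0$ it equals $2(\theta_0\chi-1)^2$ and $(2\theta_0\chi-1)^2$, and both are less than 2 by hypothesis. Thus $\alpha^+/\alpha<2$. This ratio is a power of 2, so $\alpha^+\le\alpha$. Since $\alpha\asymp t^2$, the value of $t$ during a run never exceeds a constant multiple of its first value.

For both line searches we conclude that $\bar\sigma_n\le C(\delta+\nu^kt_0)$ at iterate $k$, with $\nu<1$. By (4.5), each step changes $\xi$ by at most $C\bar\sigma_n^2$, and $t_N\le C(\delta+t_0)$. Now (4.2) yields

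$$r<\|x_N-z\|\le C(r_0+\delta+N\delta^2).$$

Choosing $r_0$ and $\delta_0$ small compared with $r$ proves the lower bound. $\square$

When $\theta_0\chi>1$, the condition $t_0\le M\delta$ only says when we start counting. By (4.7), a Newton step near $z$ that triggers the regularization must start from a point with $t<\delta/\kappa$.

**Example 2** (Powell [9]) Let $F(x,y)=(x,\ \psi(x)+2y^2)^T$, where $\psi(x)=10x/(x+0.1)$, and let $z=(x,0)$ with $1\le x\le2$. This segment contains the limit point $(1.8016,0)$ of Powell's iteration.

Here $v=(0,1)^T$, $u$ is parallel to $(-\psi',1)^T$, and $h=4\psi$. The point $z$ is not stationary, and conditions (4.1) and (4.3) hold for every $\Delta$. We find

$$\chi=\frac{x^2+\psi^2}{\psi\,(\psi-x\psi')}=\Big(1+\frac{(x+0.1)^2}{100}\Big)\Big(1+\frac{0.1}{x}\Big)\in(1.06,\,1.15).$$

Theorem 4.2 therefore applies to both methods, with the exact search or with backtracking for any $\eta\le0.05$. From the starting points described there, leaving a fixed neighborhood of $z$ takes $\Theta(1/\rho)$ iterations with the shift and $\Theta(1/\rho^2)$ with clipping.

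This is consistent with [2, Table 1]. There, Newton's method stalls at $\|F\|=9.585$, and 1000 iterations of the shift with $\rho=10^{-4}$ reach $9.563$. The difference amounts to a decrease in $\phi$ of about $2\rho$ per iteration. $\square$

### 4.2 Local Minimizers of the Merit Function

A solver that approaches a local minimizer of $\phi$ with $F\ne0$ should recognize it quickly, so that it can be restarted. If the minimizer is nondegenerate, even steepest descent converges to it linearly. We now show that clipping typically does not.

**Theorem 4.3** *Suppose that $\nabla\phi(z)=0$, $\nabla^2\phi(z)$ is positive definite, $F(z)\ne0$, $\operatorname{rank}F'(z)=n-1$, and (4.3) holds. Let $\omega$ denote the distance from $x_0$ to the line $z+\mathbb Rv$. There are $r,M,c,C>0$ such that the following statements hold for $0<\rho\le1$ and $0<\|x_0-z\|\le r$.*

*(i) If $\omega\ge M\|x_0-z\|^2$, then every $\rho$-limited iteration satisfying (2.1) has*

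$$\|x_k-z\|\ge c\,(\omega^{-2}+\rho^2k)^{-1/2}\qquad\text{for all }k.$$

*(ii) Clipping with threshold $\rho$, using the exact search or backtracking, has*

$$\|x_k-z\|\le C\,(\|x_0-z\|^{-2}+\rho^2k)^{-1/2}\qquad\text{for all }k.$$

**Proof.** Since $F'(z)^TF(z)=0$, we have $F(z)=bu$. Hence (4.1) holds, $h=bq$, and $\chi=1$.

Put $X=\|\xi(x)\|$ and $G=(\sum_{i<n}b_i^2)^{1/2}=\|F(x)-b(x)u(x)\|$. Then $G\le C(X+t)$. By (2.4), $\bar\sigma_n/\bar\sigma_i\le C(t+\rho)$ for $i<n$, so that

$$\|w\|\le C(t+\rho X),\qquad S\le(b+o(1))\,t+C\rho X^2 . \tag{4.8}$$

Lemma 4.1 therefore applies at every point near $z$. The steps are short, and $E=\phi(x)-\phi(z)\asymp\|x-z\|^2$ decreases. It follows by induction that $\|x_k-z\|\le Cr$ for all $k$.

*Case (i).* Let $\lambda=t-\varsigma\sigma(x^+)$. Then $\lambda\asymp\ell$ and $t^+=|t-\lambda|$. Lemma 4.1 and (4.8) give

$$\lambda\le(2-2\eta+o(1))\,t+C\rho X^2,\qquad X^+\ge X-C_1\lambda(t+\rho X).$$

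Define $K=2C_1/\eta$ and $Y=X-Kt^2$, and suppose that $Y>0$. For small $r$, the last two inequalities imply

$$\lambda\le(2-\eta)t+a,\qquad X^+\ge X-C_1\lambda(2t+\rho Y),\qquad\text{where } a=C_2\rho Y^2 .$$

The first of these gives

$$t^2-(t^+)^2=\lambda(2t-\lambda)\ge\lambda(\eta t-a),\qquad t-t^+=\min(\lambda,2t-\lambda)\ge\tfrac12\eta\lambda-2a. \tag{4.9}$$

By the choice of $K$, the terms in $\lambda t$ cancel when we estimate $Y^+$. For small $r$ we obtain

$$Y^+\ge Y-\rho\lambda Y(C_1+KC_2Y)\ge Ye^{-4C_1\rho\lambda}>0 .$$

Now let $Z=Ye^{-4K\rho t}$. By the second relation in (4.9),

$$\ln Z^+-\ln Z\ge-4C_1\rho\lambda+4K\rho\,(\tfrac12\eta\lambda-2a)=-8K\rho a\ge-C\rho^2Z^2 .$$

Since $Z$ is small, this gives $(Z^+)^{-2}\le Z^{-2}+C\rho^2$.

The kernel of $\xi'(z)$ is spanned by $v$, so $Y_0\ge c\,\omega-C\|x_0-z\|^2$. For large $M$, we thus have $Y_0>0$ and $Z_0\ge c\,\omega$. By induction, $Z_k^{-2}\le C(\omega^{-2}+\rho^2k)$. The claim follows because $\|x_k-z\|\ge cX_k\ge cZ_k$.

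*Case (ii).* By (4.4), $S\ge c(t+\rho G^2)$. Since $E\le C\|\nabla\phi\|^2\le C(t^2+G^2)$, we have $S\ge c\rho E$. Lemma 4.1 gives $E^+\le E-c\rho^2E^2$, and hence $E_k\le(E_0^{-1}+c\rho^2k)^{-1}$. $\square$

The starting points excluded in (i) lie in a cusp whose share of the ball $\|x-z\|\le r$ tends to zero with $r$. Outside this cusp, the rate $k^{-1/2}$ is attained by clipping and cannot be improved by any order-preserving rule with Armijo steplengths.

## 5 Final Remarks

We have shown that the two regularizations tested in [2] share one source of inefficiency, and that clipping has a second. Any filter that leaves singular values above $\delta$ essentially unchanged pays a factor $\delta^{-2}$ in the worst case, and for clipping and the shift this factor is already present in Powell's example. Clipping pays a further factor $\varepsilon^{-2}$ because its step retains a large component along the null vector, where the merit function has no slope. Adapting the threshold cannot remove this second factor. By Theorem 3.2, a method of the form (1.2) with Armijo steplengths can match steepest descent only if it sometimes makes $\bar\sigma_n$ larger than $\bar\sigma_1$ by a factor of order $1/\varepsilon$.

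Some questions remain. Our lower bounds for the shift and for general filters concern specific line searches, and we do not claim them for all Wolfe steps. The truncated singular value decomposition, which sets the small filter factors to zero, satisfies neither Definition 2.1 nor Definition 2.3. Finally, we have not determined the exit time in Theorem 4.2 when $\chi$ lies outside the stated ranges, or when the rank of $F'(z)$ is less than $n-1$.
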